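# Optimal Last-Iterate Rates and Vanishing Steps in an Extragradient Algorithm for Variational Inequality, Fixed Point and Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient algorithm of Guo and Sun for common solutions of a monotone Lipschitz variational inequality, a strictly pseudocontractive fixed point problem and finitely many generalized mixed equilibrium problems in a Hilbert space. Their weak convergence theorem is extended to parameters that may tend to zero, nearly in proportion to one sequence $\{h_n\}$. The condition needed is $\sum h_n^2=\infty$, and it is sharp. For exactly proportional parameters, no Mann averaging and small errors, we bound the residual of the last iterate, independently of the dimension. It is $O(n^{-5/24})$ for all $n$ if $h_n=n^{-1/12}$, and $O(n^{-1/4})$ at a prescribed time $n$ if the steps decrease linearly up to that time. No choice of parameters fixed in advance gives the error-free algorithm a better worst-case order than $n^{-1/4}$.

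*Mathematics Subject Classification.* Primary 47H09; Secondary 47H05, 47J25.

*Keywords.* equilibrium problem; fixed point; monotone mapping; extragradient algorithm; last iterate.

## 1. Introduction

Equilibrium problems in the sense of Fan [6] and Blum and Oettli [1] give a common language for optimization, saddle point and complementarity problems. One often needs a point that solves several such problems at once. For a monotone Lipschitz variational inequality the basic tool is Korpelevich's extragradient step [12]. Nadezhkina and Takahashi [14] combined it with a Mann step for a nonexpansive mapping; see also [16]. Guo and Sun [10, Theorem 3.1] proved weak convergence of an algorithm that handles a variational inequality, a strict pseudocontraction and finitely many generalized mixed equilibrium problems together. Their step sizes, relaxation parameters and weights must stay away from zero, and their theorem gives no rate.

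More is known for a single problem. Brézis and Lions [2] showed that the proximal point algorithm converges weakly whenever the squares of its steps have an infinite sum. The last iterate of the extragradient method has a residual of order $n^{-1/2}$ [4, 8, 9], also with adaptive steps [17]. These proofs follow a residual that decreases along the orbit, and they do not apply once other mappings are inserted between the extragradient steps. The extragradient map is not even nonexpansive [9]. For splitting methods with vanishing steps, the classical result concerns averages of the iterates [15]. We know of no published last-iterate rate for the algorithms of [10, 14].

In this paper all parameters of the algorithm of [10] are tied to one sequence $\{h_n\}$. To let the weights of the resolvents decrease, we place the remaining weight on the projection of the current iterate. This amounts to adding the trivial equilibrium problem to the list. We prove three things.

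* If the parameters are nearly proportional to $h_n$, then $\sum h_n^2=\infty$ implies weak convergence. This contains the theorem of [10], and the condition on $\{h_n\}$ is sharp.
* Suppose they are exactly proportional, there is no Mann averaging, and the errors are small. Then the last iterate has residual $O(n^{-5/24})$ at all times for $h_n=n^{-1/12}$. It has residual $O(n^{-1/4})$ at the end of $n$ linearly decreasing steps.
* For the error-free algorithm, the order $n^{-1/4}$ cannot be improved by any choice of parameters fixed in advance, proportional or not.

The proof compares the iterates with forward–backward orbits restarted on many time scales. Viewing an extragradient step as an inexact resolvent step is due to Solodov and Svaiter [18]. The iteration over scales is modelled on Campanato's method in regularity theory [7]. Steps that decay towards a known horizon were used to improve the last iterate of subgradient methods in [11, 20].

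Section 2 contains the notation and the lemmas. Section 3 contains the convergence theorem, the lower bound and two corollaries.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$ and normal cone $N_C$. The data are as follows.

The mapping $A:C\to H$ is monotone and $L$-Lipschitz, and $VI(C,A)$ is the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. The mapping $T:C\to C$ has fixed point set $F(T)$ and is $\kappa$-strictly pseudocontractive, $0\le\kappa<1$:
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2 .$$
For $1\le m\le N$, the mapping $B_m:C\to H$ is continuous and monotone, $\varphi_m:C\to\mathbb R$ is convex and lower semicontinuous, and $F_m:C\times C\to\mathbb R$ satisfies:

(A1) $F_m(x,x)=0$;

(A2) $F_m(x,y)+F_m(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F_m(tz+(1-t)x,y)\le F_m(x,y)$;

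(A4) $F_m(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $\Theta_m(x,y)=F_m(x,y)+\langle B_mx,y-x\rangle+\varphi_m(y)-\varphi_m(x)$ also satisfies (A1)–(A4). We write $GMEP(F_m,B_m,\varphi_m)$ for the set of $x\in C$ with $\Theta_m(x,\cdot)\ge0$ on $C$, and we assume
$$\mathcal F:=\bigcap_{m=1}^N GMEP(F_m,B_m,\varphi_m)\cap F(T)\cap VI(C,A)\ne\emptyset .$$

**Lemma 2.1** [1, 5]. *For $r>0$ and $x\in H$ there is a unique $z=J^m_rx\in C$ with*
$$\Theta_m(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C .$$
*The mapping $J_r^m$ is firmly nonexpansive, and its fixed point set is $GMEP(F_m,B_m,\varphi_m)$.*

Adding the inequalities that define $J_r^mx$ and $J_s^mx$ and using (A2) gives the well-known estimate
$$\|J^m_sx-J^m_rx\|\le|1-s/r|\,\|x-J^m_rx\|.\tag{2.1}$$

**Lemma 2.2** [3, 13]. *The mapping $I-T$ is demiclosed at $0$, and*
$$\langle (I-T)x-(I-T)y,x-y\rangle\ge\tfrac{1-\kappa}2\|(I-T)x-(I-T)y\|^2 .$$
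*Hence, for $\beta\in[\kappa,1]$, the mapping $T_\beta=\beta I+(1-\beta)T$ satisfies*
$$\|T_\beta x-T_\beta y\|^2\le\|x-y\|^2-(\beta-\kappa)(1-\beta)\|(I-T)x-(I-T)y\|^2 .$$

**Lemma 2.3.** *Let $\lambda'\ge0$, $\ell=\lambda'L\le1$ and $v\in C$. Put $y=P_C(v-\lambda'Av)$ and $u=P_C(v-\lambda'Ay)$. Then $\|y-u\|\le\ell\|v-y\|$ and*
$$\|u-p\|^2\le\|v-p\|^2-(1-\ell^2)\|v-y\|^2,\quad\forall p\in VI(C,A).\tag{2.2}$$
*If $v'\in H$ and $z=P_C(v'-\lambda'Az)$, then*
$$\|u-z\|^2\le\|v-v'\|^2-\tfrac14\|(v-u)-(v'-z)\|^2+2\ell^2\|v-y\|^2.\tag{2.3}$$

**Proof.** The first claim holds because $P_C$ is nonexpansive. Put $\xi=v-y$, $\nu=y-u$ and $\xi'=v'-z$. The three projections, with the Lipschitz continuity and monotonicity of $A$, give
$$\lambda'\langle Ay,u-z\rangle\le\langle\xi+\nu,u-z\rangle,\qquad
\lambda'\langle Ay,\nu\rangle\le\langle\xi,\nu\rangle+\ell\|\xi\|\|\nu\|,$$
$$\langle\xi',y-z\rangle\le\lambda'\langle Az,y-z\rangle\le\lambda'\langle Ay,y-z\rangle .$$
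Since $y-z=(u-z)+\nu$, it follows that
$$0\le\langle\xi+\nu-\xi',u-z\rangle+\langle\xi-\xi',\nu\rangle+\ell\|\xi\|\|\nu\|.$$
Expanding the square of $v-v'=(u-z)+(\xi+\nu-\xi')$, we get
$$\|u-z\|^2\le\|v-v'\|^2-\|\xi-\xi'\|^2-\|\nu\|^2+2\ell\|\xi\|\|\nu\| .$$
The case $v'=z=p$ gives (2.2). The bound $2\ell\|\xi\|\|\nu\|\le2\ell^2\|\xi\|^2+\frac12\|\nu\|^2$ gives (2.3). ∎

We now fix reference constants
$$0<\lambda<1/L,\qquad 0<\mu\le\tfrac{1-\kappa}4,\qquad \delta_m>0,\quad\sum_{m=1}^N\delta_m\le\tfrac12,\qquad r_m>0,\tag{2.4}$$
and write $J_m=J^m_{r_m}$. The *residual* of $x\in H$ is
$$R(x)=\sum_{m=1}^N\|x-J_mx\|+\|\hat x-T\hat x\|+\|\hat x-P_C(\hat x-L^{-1}A\hat x)\|,\qquad\hat x=P_Cx .$$
It is Lipschitz continuous and vanishes exactly on $\mathcal F$.

The letter $K$ denotes positive constants, and $X\lesssim X'$ means $X\le KX'$. In this section they depend only on $N$, $\kappa$, $\lambda L$, $\mu$ and the $\delta_m$.

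For $u\in C$ and $\tau\in[0,1]$ put
$$W=\mu(I-T),\qquad Y=\sum_{m=1}^N\delta_m(I-J_m),\qquad G_\tau u=Wu+Y(u-\tau Wu),$$
$$\Phi_\tau u=\Big(\big((I-J_m)(u-\tau Wu)\big)_{m=1}^N,\ u-Tu\Big)\in H^{N+1},\qquad g(u)=\|\Phi_0u\|.$$
Note that $I-hG_h=(I-hY)(I-hW)$. By Lipschitz continuity,
$$g(u)\lesssim\|\Phi_\tau u\|\lesssim g(u)\le R(u),\qquad\|G_\tau u\|\lesssim g(u),\qquad\|G_\tau u-G_\sigma u\|\lesssim|\tau-\sigma|\,g(u).$$

**Lemma 2.4.** *For $u,z\in C$ and $\tau,\sigma,h\in[0,1]$ there is a number $Q$ such that $\|G_\tau u-G_\sigma z\|^2\le Q$, $\|\Phi_\tau u-\Phi_\sigma z\|^2\lesssim Q$, and*
$$\langle G_\tau u-G_\sigma z,u-z\rangle\ge\tfrac58Q-(\tau-\sigma)^2\|Wu\|^2,\tag{2.5}$$
$$\|(u-hG_\tau u)-(z-hG_\sigma z)\|^2\le\|u-z\|^2-\tfrac h4Q+2h(\tau-\sigma)^2\|Wu\|^2.\tag{2.6}$$
*In particular, $G_\sigma$ is Lipschitz and $I-hG_\sigma$ is nonexpansive.*

**Proof.** Put $u'=u-\tau Wu$, $z'=z-\sigma Wz$, $\phi=Wu-Wz$, $\psi=Yu'-Yz'$ and
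$$Q=\langle\phi,u-z\rangle+\langle\psi,u'-z'\rangle .$$
Lemmas 2.1 and 2.2 give $\|\Phi_\tau u-\Phi_\sigma z\|^2\lesssim Q$. With (2.4) they also give $Q\ge2(\|\phi\|^2+\|\psi\|^2)\ge\|\phi+\psi\|^2$. Since $u-z=u'-z'+\sigma\phi+(\tau-\sigma)Wu$,
$$\langle\phi+\psi,u-z\rangle\ge Q-\tfrac12(\|\phi\|^2+\|\psi\|^2)-\tfrac14\|\psi\|^2-(\tau-\sigma)^2\|Wu\|^2 .$$
This implies (2.5). Expanding the square gives (2.6). ∎

The next lemma is the main estimate. It assumes no regularity of the steps.

**Lemma 2.5.** *Let $p\in\mathcal F$, $\mathbb B=\{x\in C:\|x-p\|\le1\}$ and $h_k\in(0,1]$. Suppose that $u_1\in\mathbb B$ and that, for $k\ge2$, the points $v_k\in\mathbb B$, $y_k$ and $u_k$ satisfy*
$$v_k=u_{k-1}-h_kG_{h_k}u_{k-1}+\zeta_k,\quad y_k=P_C(v_k-\lambda h_kAv_k),\quad u_k=P_C(v_k-\lambda h_kAy_k).\tag{2.7}$$
*Put $d_k=u_{k-1}-u_k$ and $g_k=g(u_{k-1})$.*

(a) *For $1\le i<n$,*
$$\frac1K\sum_{k=i+1}^n\big(h_kg_k^2+\|d_k\|^2\big)\le\|u_i-p\|^2-\|u_n-p\|^2+K\sum_{k=i+1}^n\|\zeta_k\|.$$

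(b) *Fix $n$ and $S\ge1$ with $S^2\le\sum_{k=2}^nh_k^2$. For $1\le s\le S$, let $k(s)$ be the largest $i$ with $\sum_{k=i+1}^nh_k^2\ge s^2$, and put*
$$E(s)=\sum_{k=k(s)+1}^n\Big[\big(h_k^3+(h_k-h_n)^2\big)h_kg_k^2+h_k^6\|d_k\|^2+\|\zeta_k\|\Big].$$
*Then*
$$R(u_n)\lesssim S^{-1/2}+\sum_{s\in\{1,2,4,\dots\},\ s\le S}\Big(\frac{E(s)}s\Big)^{1/2}.\tag{2.8}$$

**Proof.** By (2.2), $u_k\in\mathbb B$. So all the vectors in (2.7), measured from $p$, are bounded, and $\|\zeta_k\|\lesssim1$. Adding $\zeta_k$ to a bounded vector therefore changes its squared norm by $O(\|\zeta_k\|)$.

Apply (2.6) with $z=p$ and $\tau=\sigma=h=h_k$, and then (2.2). This gives
$$\|u_k-p\|^2\le\|u_{k-1}-p\|^2-K^{-1}\big(h_kg_k^2+\|v_k-y_k\|^2\big)+K\|\zeta_k\|.$$
Since $\|d_k\|\lesssim h_kg_k+\|v_k-y_k\|+\|\zeta_k\|$, part (a) follows. We prove (b) in four steps.

*Step 1: comparison orbits.* Put $G=G_{h_n}$ and $M=\lambda A+N_C+G$, and let $\varrho(z)=\operatorname{dist}(0,Mz)$ for $z\in C$. A *comparison orbit* starts at some time at a point of $\mathbb B$ and obeys
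$$z_k=P_C(z_{k-1}-h_kGz_{k-1}-\lambda h_kAz_k).$$
Since $\lambda h_kL<1$, the contraction principle determines $z_k$. In other words, $z_k=\mathcal J(z_{k-1}-h_kGz_{k-1})$, where $\mathcal J$ is the resolvent of the monotone operator $h_k(\lambda A+N_C)$. This step is nonexpansive and fixes $p$, so the orbit stays in $\mathbb B$.

We shall use the standard inequalities
$$\varrho(z_k)\le h_k^{-1}\|z_{k-1}-z_k\|\le\varrho(z_{k-1}).\tag{2.9}$$
The first holds because $h_k^{-1}[(I-h_kG)z_{k-1}-(I-h_kG)z_k]\in Mz_k$. The second holds because $z_{k-1}=\mathcal J(z_{k-1}-h_kGz_{k-1}+h_kw)$ for every $w\in Mz_{k-1}$.

By (2.5) and the monotonicity of $\lambda A+N_C$, we also have
$$\|\Phi_{h_n}z-\Phi_{h_n}z'\|^2\lesssim\big(\varrho(z)+\varrho(z')\big)\|z-z'\|,\quad\forall z,z'\in C.\tag{2.10}$$

*Step 2: one iteration.* Put $\epsilon_k=(h_k^3+(h_k-h_n)^2)h_kg_k^2+\|\zeta_k\|$. By the first claim of Lemma 2.3,
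$$\|v_k-y_k\|\le(1-\lambda L)^{-1}\|v_k-u_k\|\lesssim\|d_k\|+h_kg_k+\|\zeta_k\|.\tag{2.11}$$
Let $\{z_k\}$ be a comparison orbit and put $v'=z_{k-1}-h_kGz_{k-1}$. From (2.6) with $\tau=h=h_k$ and $\sigma=h_n$,
$$\|v_k-v'\|^2\le\|u_{k-1}-z_{k-1}\|^2-\tfrac14\|(u_{k-1}-v_k)-(z_{k-1}-v')\|^2+K\epsilon_k .$$
Adding (2.3) and using (2.11), we obtain
$$\|u_k-z_k\|^2+\tfrac18\|d_k-(z_{k-1}-z_k)\|^2\le\|u_{k-1}-z_{k-1}\|^2+K\big(h_k^2\|d_k\|^2+\epsilon_k\big).\tag{2.12}$$
Next, $v_k-u_k-\lambda h_kAy_k\in N_C(u_k)$. Hence $h_kMu_k$ contains the vector
$$d_k+\zeta_k+h_k(Gu_k-Gu_{k-1})+h_k(G-G_{h_k})u_{k-1}+\lambda h_k(Au_k-Ay_k).$$
The last term has norm at most $h_k^2\|v_k-y_k\|$. By (2.11),
$$h_k^2\varrho(u_k)^2\lesssim\|d_k\|^2+\epsilon_k.\tag{2.13}$$

*Step 3: iteration over scales.* Let $q\ge2$ be a power of two, to be chosen below. Put $s_j=q^j$ and $k_j=k(s_j)$ for $0\le j\le J$, where $q^J\le S<q^{J+1}$. Put $k_{-1}=n$. Since $h_k\le1$,
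$$s_j^2\le\sum_{k=k_j+1}^nh_k^2\le2s_j^2,\qquad\sum_{k=k_j+1}^{k_{j-1}}h_k^2\ge\tfrac12s_j^2 .$$
Define
$$V_j=\sum_{k=k_j+1}^n\|d_k\|^2,\qquad U_j=\sum_{k=k_j+1}^n\big(h_k^2\|d_k\|^2+\epsilon_k\big),\qquad b_j=V_j+U_j .$$
By (2.13) there is an $i\in(k_j,k_{j-1}]$ with $\varrho(u_i)^2\lesssim b_j/s_j^2$. Start a comparison orbit at $z_i=u_i$, and call its point at time $n$ $\hat z_j$. Summing (2.12) gives
$$\|u_n-\hat z_j\|^2+\sum_{k=i+1}^n\|d_k-(z_{k-1}-z_k)\|^2\lesssim U_j .$$
By (2.9), $\varrho(\hat z_j)\le\varrho(u_i)$ and $\|z_{k-1}-z_k\|\le h_k\varrho(u_i)$. Therefore
$$\|u_n-\hat z_j\|^2+s_j^2\varrho(\hat z_j)^2\lesssim b_j,\tag{2.14}$$
and, for $j\ge1$,
$$V_{j-1}\lesssim U_j+s_{j-1}^2\varrho(u_i)^2\lesssim U_j+q^{-2}V_j .$$
The constants here do not depend on $q$.

As $h_k^2\le q^{-2}+q^4h_k^6$, we have $U_j\le q^{-2}V_j+q^4E(s_j)$. Thus $V_{j-1}\le Kq^{-2}V_j+Kq^4E(s_j)$. Fix $q\ge4K$; from now on constants may depend on $q$. Then
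$$(V_{j-1}/s_{j-1})^{1/2}\le\tfrac12(V_j/s_j)^{1/2}+K\big(E(s_j)/s_j\big)^{1/2}.$$
Part (a) gives $V_J\lesssim1+E(s_J)$, and $b_j\lesssim V_j+E(s_j)$. Summing over $j$, we find
$$\sum_{j=0}^J(b_j/s_j)^{1/2}\lesssim S^{-1/2}+\sum_{j=0}^J\big(E(s_j)/s_j\big)^{1/2}.\tag{2.15}$$

*Step 4: the residual.* The numbers $b_j$ are nondecreasing in $j$. So (2.10) and (2.14) give
$$\|\Phi_{h_n}\hat z_j-\Phi_{h_n}\hat z_{j-1}\|^2\lesssim b_j/s_j,\qquad 1\le j\le J.$$
Taking $z'=p$ in (2.10) gives $\|\Phi_{h_n}\hat z_J\|^2\lesssim\varrho(\hat z_J)\lesssim(1+b_J)/s_J$. By the triangle inequality,
$$g(\hat z_0)\lesssim S^{-1/2}+\sum_{j=0}^J(b_j/s_j)^{1/2}.$$
For $z\in C$ we have
$$\|z-P_C(z-L^{-1}Az)\|\le L^{-1}\operatorname{dist}(0,Az+N_C(z))\lesssim\varrho(z)+g(z).$$
Hence
$$R(u_n)\lesssim\|u_n-\hat z_0\|+\varrho(\hat z_0)+g(\hat z_0)\lesssim b_0^{1/2}+g(\hat z_0).$$
Now (2.15) gives (2.8). ∎

## 3. Main Results

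**Theorem 3.1.** *Let $C$, $A$, $T$, $F_m$, $B_m$, $\varphi_m$ be as in Section 2, with $\mathcal F\neq\emptyset$, and fix constants as in (2.4). Let $\{e_n\}$ be a bounded sequence in $C$, and define*
$$\begin{cases}
x_1\in H,\\
z_{n,0}=P_Cx_n,\qquad z_{n,m}=J^m_{r_{n,m}}x_n\quad(1\le m\le N),\\
v_n=\sum_{m=0}^N\delta_{n,m}z_{n,m},\\
y_n=P_C(v_n-\lambda_nAv_n),\qquad u_n=P_C(v_n-\lambda_nAy_n),\\
x_{n+1}=\alpha_nx_n+\alpha_n'\big(\beta_nu_n+(1-\beta_n)Tu_n\big)+\alpha_n''e_n .
\end{cases}\tag{3.1}$$
*Here $r_{n,m}>0$, and $(\alpha_n,\alpha_n',\alpha_n'')$ and $(\delta_{n,0},\dots,\delta_{n,N})$ are nonnegative with sum $1$. Assume that, for some $h_n\in(0,1]$ and positive constants $a,b,c,\Lambda$:*

(1) *$\alpha_n\le b<1$, $\ \beta_n\ge\kappa$, $\ \alpha_n+\beta_n-\kappa\ge a$, and $\sum_n\alpha_n''<\infty$;*

(2) *$\lambda_n=\lambda h_n$, $\ 1-\beta_n\ge ch_{n+1}$, and $\delta_{n,m}\ge ch_n$ for $1\le m\le N$;*

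(3) *$\alpha_{n-1}+\eta_n^2\le\Lambda h_n$ for $n\ge2$, where*
$$\eta_n=\Big|\frac{1-\beta_{n-1}}{h_n}-\mu\Big|+\sum_{m=1}^N\Big(\Big|\frac{\delta_{n,m}}{h_n}-\delta_m\Big|+\Big|1-\frac{r_m}{r_{n,m}}\Big|\Big).$$

*Then the following holds.*

(i) *If $\sum_nh_n^2=\infty$, then $R(x_n)\to0$ and $\{x_n\}$ converges weakly to a point of $\mathcal F$.*

*Suppose now that the parameters are* balanced, *that is,*
$$\alpha_n=0,\quad\lambda_n=\lambda h_n,\quad\beta_n=1-\mu h_{n+1},\quad\delta_{n,m}=\delta_mh_n,\quad r_{n,m}=r_m\quad(1\le m\le N).\tag{3.2}$$
*Let $p\in\mathcal F$, $\Delta=\max\{\|x_1-p\|,\sup_n\|e_n-p\|\}$ and $\Gamma\ge0$. There is a constant $K$, depending only on $N$, $\kappa$, $\lambda L$, $\mu$, the $\delta_m$ and $\Gamma$, with the following properties.*

(ii) *If $h_k=k^{-1/12}$ and $\alpha_k''\le\Gamma/k$ for all $k$, then*
$$R(x_{n+1})\le K\Delta\,n^{-5/24},\quad\forall n\ge1 .$$

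(iii) *Let $1\le l\le n$. If $h_k=(n+1-k)/l$ and $\alpha''_k\le\Gamma h_k/l$ for $n-l<k\le n$, then*
$$R(x_{n+1})\le K\Delta\,l^{-1/4}.$$

**Proof.** Fix $p\in\mathcal F$. If $\Delta=0$, then $x_n=p$ for all $n$. Otherwise we rescale so that $\Delta=1$. Put $w_n=T_{\beta_n}u_n$. Until (i) is proved, constants may also depend on $a,b,c,\Lambda$.

First we derive the basic inequalities. By Lemmas 2.1–2.3 and the convexity of $\|\cdot\|^2$,
$$\begin{aligned}
\|v_n-p\|^2&\le\|x_n-p\|^2-\textstyle\sum_{m=0}^N\delta_{n,m}\|x_n-z_{n,m}\|^2,\\
\|u_n-p\|^2&\le\|v_n-p\|^2-(1-\lambda^2L^2)\|v_n-y_n\|^2,\\
\|w_n-p\|^2&\le\|u_n-p\|^2-(\beta_n-\kappa)(1-\beta_n)\|u_n-Tu_n\|^2 .
\end{aligned}$$
By induction, $x_n,v_n,u_n,w_n$ all lie within distance $1$ of $p$. Since $x_{n+1}=\alpha_nx_n+(1-\alpha_n)w_n+\alpha_n''(e_n-w_n)$, we also have
$$\|x_{n+1}-p\|^2\le\alpha_n\|x_n-p\|^2+(1-\alpha_n)\|w_n-p\|^2-\alpha_n(1-\alpha_n)\|x_n-w_n\|^2+4\alpha_n''.$$
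Put
$$D_n=\sum_{m=0}^N\delta_{n,m}\|x_n-z_{n,m}\|^2+\|v_n-y_n\|^2+(1-\beta_n)\|u_n-Tu_n\|^2 .$$
We claim that
$$K^{-1}D_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+4\alpha_n''.\tag{3.3}$$
We may assume $a\le1-\kappa$. If $\beta_n-\kappa\ge a/2$, then (3.3) follows directly from the four inequalities above. Otherwise $\alpha_n\ge a/2$ and $1-\beta_n\ge(1-\kappa)/2$. In that case the last term of $D_n$ is controlled by
$$(1-\beta_n)\|u_n-Tu_n\|=\|u_n-w_n\|\le2\|v_n-y_n\|+\|v_n-x_n\|+\|x_n-w_n\|,$$
together with $\|v_n-x_n\|^2\le\sum_m\delta_{n,m}\|x_n-z_{n,m}\|^2$. This proves (3.3).

It follows that $\sum_nD_n<\infty$ and that $\lim_n\|x_n-p\|$ exists. Moreover,
$$\|x_n-u_n\|^2+\|x_n-w_n\|^2\lesssim D_n .$$
In particular, $\lim_n\|u_n-p\|$ exists.

Next we write the algorithm in the form (2.7). For $k\ge2$ put $\tilde w=u_{k-1}-h_kWu_{k-1}\in C$, and consider the nonexpansive mapping
$$\Pi=\Big(1-h_k\sum_{m=1}^N\delta_m\Big)P_C+h_k\sum_{m=1}^N\delta_mJ_m .$$
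Then $\Pi\tilde w=u_{k-1}-h_kG_{h_k}u_{k-1}$, so (2.7) holds with $\zeta_k=v_k-\Pi\tilde w$. We have
$$\|x_k-\tilde w\|\le h_k\eta_k\|u_{k-1}-Tu_{k-1}\|+\alpha_{k-1}\|x_{k-1}-w_{k-1}\|+2\alpha''_{k-1}$$
and
$$v_k-\Pi x_k=\sum_{m=1}^N\Big[(\delta_{k,m}-h_k\delta_m)(z_{k,m}-P_Cx_k)+h_k\delta_m(z_{k,m}-J_mx_k)\Big].$$
By (2.1) and the bound $\|z_{k,m}-P_Cx_k\|\le\|z_{k,m}-x_k\|$, this vector has norm at most $h_k\eta_k\sum_{m=1}^N\|x_k-z_{k,m}\|$. Restrictions (2) and (3) now give
$$\|\zeta_k\|\lesssim h_k(D_{k-1}+D_k)^{1/2}+\alpha''_{k-1}.\tag{3.4}$$
For balanced parameters the same computation gives
$$\|\zeta_k\|\le2\alpha_{k-1}'',\qquad\text{and also}\qquad R(x_{n+1})\lesssim R(u_n)+\alpha_n''.\tag{3.5}$$
The second bound holds because $\|x_{n+1}-u_n\|\le\|u_n-Tu_n\|+2\alpha_n''$.

*Proof of* (i). Fix $S\ge1$ and let $n\to\infty$. Since $\sum h_k^2=\infty$, Lemma 2.5(b) applies for large $n$, and $k(S)\to\infty$. Also $\sum_{k=k(S)+1}^nh_k^2\le2S^2$. By (3.4) and the Cauchy–Schwarz inequality,
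$$\sum_{k=k(S)+1}^n\|\zeta_k\|\lesssim S\Big(\sum_{k\ge k(S)}D_k\Big)^{1/2}+\sum_{k\ge k(S)}\alpha_k''\longrightarrow0 .$$
As $\|u_n-p\|$ converges, Lemma 2.5(a) shows that $E(S)\to0$. Since $E(s)\le E(S)$, (2.8) gives $\limsup_nR(u_n)\lesssim S^{-1/2}$. The number $S$ is arbitrary, so $R(u_n)\to0$. Since $x_n-u_n\to0$, also $R(x_n)\to0$.

Let $\bar x$ be a weak cluster point of $\{x_n\}$, and hence of $\{u_n\}$. Then $\bar x\in C$. The demiclosedness of $I-J_m$ and $I-T$ shows that $\bar x$ is fixed by every $J_m$ and by $T$.

Put $u_n'=P_C(u_n-L^{-1}Au_n)$, so that $u_n-u_n'\to0$. For $z\in C$,
$$\langle Az,z-u_n\rangle\ge\langle Au_n,z-u_n\rangle\ge L\langle u_n-u_n',z-u_n'\rangle+\langle Au_n,u_n'-u_n\rangle\longrightarrow0 .$$
Thus $\langle Az,z-\bar x\rangle\ge0$ for all $z\in C$, and Minty's lemma gives $\bar x\in VI(C,A)$. So every weak cluster point lies in $\mathcal F$. Since $\|x_n-p\|$ converges for each $p\in\mathcal F$, Opial's lemma completes the proof of (i).

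*Proof of* (ii). Put $\rho_n=\max_{k\le n}k^{5/24}R(u_k)$. Since $R(u_k)\lesssim1$, we have $\rho_2\lesssim1$. Let $n\ge3$, $h=n^{-1/12}$ and $S^2=\frac12n^{5/6}$. Then $k(S)\ge\lfloor n/2\rfloor$.

For $1\le s\le S$, the sum defining $E(s)$ has $t=n-k(s)\le2s^2/h^2$ terms, so $t/n\le s^2/S^2$. In this range of indices,
$$h_k\lesssim h,\qquad|h_k-h_n|\lesssim t/n,\qquad g_k\lesssim\rho_{n-1}n^{-5/24},\qquad\sum_k\|\zeta_k\|\lesssim t/n .$$
Together with Lemma 2.5(a), this gives
$$\sum_k\|d_k\|^2\lesssim1,\qquad\sum_kh_kg_k^2\lesssim\min\{1,\ \rho_{n-1}^2s^2n^{-1/3}\}.$$
Consequently,
$$E(s)\lesssim n^{-1/4}\min\{1,\ \rho_{n-1}^2s^2n^{-1/3}\}+n^{-1/2}+s^2/S^2 .$$
For $\gamma\ge0$, the sum of $\min\{s^{-1/2},\gamma s^{1/2}\}$ over the powers of two is $O(\gamma^{1/2})$. Taking $\gamma=\rho_{n-1}n^{-1/6}$, we get from (2.8)
$$R(u_n)\lesssim S^{-1/2}+n^{-1/8}\gamma^{1/2}+n^{-1/4}\lesssim\big(1+\rho_{n-1}^{1/2}\big)n^{-5/24}.$$
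Thus $\rho_n\le\max\{\rho_{n-1},K(1+\rho_{n-1}^{1/2})\}$, and $\rho_n\lesssim1$ by induction. Now (3.5) gives (ii).

*Proof of* (iii). For $l<8$ it suffices to note that $R(x_{n+1})\lesssim1$. Let $l\ge8$ and $S^2=l/8$. Since $\sum_{i=1}^{l-1}(i/l)^2\ge l/8$, we have $k(S)\ge n-l+1$.

For $1\le s\le S$ put $t=n-k(s)$. Then
$$\frac{t^3}{3l^2}\le\sum_{i=1}^t\Big(\frac il\Big)^2\le2s^2,\qquad\text{so}\qquad\frac tl\lesssim\Big(\frac sS\Big)^{2/3}.$$
For $k(s)<k\le n$, both $h_k$ and $|h_k-h_n|$ are at most $t/l$. By (3.5), the sum of $\|\zeta_k\|$ over these indices is $O((t/l)^2)$. Hence Lemma 2.5(a) gives $E(s)\lesssim(t/l)^2\lesssim(s/S)^{4/3}$. By (2.8),
$$R(u_n)\lesssim S^{-1/2}\Big(1+\sum_{s\in\{1,2,4,\dots\},\ s\le S}(s/S)^{1/6}\Big)\lesssim l^{-1/4}.$$
Now (3.5) gives (iii). ∎

**Remark 3.2.** Part (i) contains [10, Theorem 3.1]. There $\delta_{n,0}=0$, and the numbers $\alpha_n$, $1-\alpha_n$, $1-\beta_n$, $r_{n,m}$ and $\delta_{n,m}$ $(m\ge1)$ are bounded away from zero. Moreover $\lambda_n\in[m_1,m_2]\subset(0,1/L)$. Take $\lambda=m_2$, $h_n=\lambda_n/m_2$ and any other constants satisfying (2.4). Then $\inf h_n>0$, so (1)–(3) hold and $\sum h_n^2=\infty$.

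The condition $\sum h_n^2=\infty$ cannot be weakened. Let $C=H=\mathbb R^2$ and $T=I$, let $F_m$, $B_m$, $\varphi_m$ be zero, and let $A$ be $L$ times the rotation by $\pi/2$. Then $\mathcal F=\{0\}$. For balanced parameters and $\alpha_n''=0$,
$$\|x_{n+1}\|^2=(1-\ell_n^2+\ell_n^4)\|x_n\|^2,\qquad\ell_n=\lambda Lh_n .$$
If $\sum h_n^2<\infty$ and $x_1\ne0$, the sequence stays away from $0$.

We now show that the order in part (iii), with $l=n$, is optimal among all parameter choices.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. For each $n\ge1$ and $L>0$ there is a problem with $C=H$, $F_m=0$, $B_m=0$, $\varphi_m=0$, a linear monotone $L$-Lipschitz $A$ and a linear nonexpansive $T$, such that the following holds. For arbitrary*
$$\alpha_k,\beta_k\in[0,1],\qquad\lambda_k\in[0,1/L],\qquad\alpha_k''=0\qquad(1\le k\le n),$$
*and arbitrary weights $\delta_{k,m}$ and parameters $r_{k,m}$, there is a unit vector $x_1$ for which (3.1) gives*
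$$R(x_{n+1})\ge c_0\,n^{-1/4}.$$

**Proof.** Constants in this proof are absolute. Let $H=\mathbb R\oplus L^2([-1,1];\mathbb C)$, regarded as a real Hilbert space. Let $Z$ vanish on $\mathbb R$ and act on $L^2$ by $(Z\psi)(t)=it\psi(t)$. Then $Z$ is skew-adjoint and $\|Z\|\le1$. For the unit vectors $e=(1,0)$ and $f=(0,2^{-1/2})$ we have $\exp(\tau Z)f\perp e$ and
$$\langle\exp(\tau Z)f,f\rangle^2=\Big(\frac{\sin\tau}\tau\Big)^2\le\frac2{1+\tau^2}.\tag{3.6}$$

Let $\varepsilon\in(0,1/4]$ be a constant to be chosen. Put
$$\omega=\varepsilon^4n^{-1/2},\qquad s=\varepsilon\sqrt\omega,\qquad e'=\sqrt{1-s^2}\,e+sf .$$
Let $P$ be the orthogonal projection onto $\mathbb Re'$, and define
$$A=\tfrac L2(P+\omega Z),\qquad Tx=\exp(-\omega Z)\big(x-\langle x,e\rangle e\big).$$
These mappings have the stated properties, and $0\in\mathcal F$. All resolvents equal $I$, so $v_k=x_k$.

Given the parameters, put $a_k=\lambda_kL/2\in[0,\frac12]$ and
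$$\tau_k=\omega\sum_{i=k}^n(1-\alpha_i)(a_i+1-\beta_i),\qquad\xi_k=\exp(\tau_kZ)f\qquad(1\le k\le n+1).$$
Thus $\xi_{n+1}=f$. Take $x_1=\xi_1$. By (2.2), $\|u_k\|\le\|x_k\|\le1$ for all $k$. We show that $x_k$ stays close to $\xi_k$.

Fix $k$ and drop it from the notation. Put $d=x-\xi$, $\xi'=\exp(-a\omega Z)\xi$ and $\bar a=a-a^2$, so that $\bar a(1-\bar a)\ge3a/8$. Since $u=(I-\lambda_kA+\lambda_k^2A^2)x$,
$$u-\xi'=(I-a\omega Z)d-\bar aPx+a^2\omega(PZx+ZPx)+O(\omega^2).$$
We have $\langle Zd,d\rangle=0$ and $\|Pd\|\le\|Px\|+\|P\xi\|$. Hence
$$\|u-\xi'\|^2\le\|d\|^2-2\bar a\langle Px,d\rangle+\bar a^2\|Px\|^2+Ka\omega(\|Px\|+\|P\xi\|)+K\omega^2 .$$
Now $-2\langle Px,d\rangle\le\|P\xi\|^2-\|Px\|^2$. The resulting term $-\bar a(1-\bar a)\|Px\|^2$ absorbs $Ka\omega\|Px\|$ at a cost of $O(\omega^2)$. Therefore
$$\|u-\xi'\|^2\le\|x-\xi\|^2+K\big(a\|P\xi\|^2+\omega^2\big).$$

Since $\xi'\perp e$, we have $T\xi'=\exp(-\omega Z)\xi'$. By Taylor's formula,
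$$\alpha\xi+(1-\alpha)T_\beta\xi'=\xi-(1-\alpha)(a+1-\beta)\omega Z\xi+O(\omega^2)=\xi_{k+1}+O(\omega^2).$$
The mapping $T_\beta$ is nonexpansive and $\|\cdot\|^2$ is convex. Together with (3.6), this yields
$$\|x_{k+1}-\xi_{k+1}\|^2\le\|x_k-\xi_k\|^2+K\Big(\varepsilon^2\frac{\omega(1-\alpha_k)a_k}{1+\tau_k^2}+\omega^2\Big).$$
The fraction is at most $\int_{\tau_{k+1}}^{\tau_k}(1+\tau^2)^{-1}d\tau$. Summing over $k$, we get
$$\|x_{n+1}-f\|^2\le K(\varepsilon^2+n\omega^2)=K(\varepsilon^2+\varepsilon^8).$$
Fix $\varepsilon$ so that the right side is at most $1/4$.

For $x=x_{n+1}$ we then have $\langle x,f\rangle\ge\frac12$. Since $Tx\perp e$ and $\omega\le s/4$,
$$R(x)=\|x-Tx\|+L^{-1}\|Ax\|\ge\tfrac12\big(|\langle x,e\rangle|+|\langle x,e'\rangle|-\omega\big)\ge\tfrac12\big(s\langle x,f\rangle-\omega\big)\ge\frac s8 .$$
As $s=\varepsilon^3n^{-1/4}$, the theorem holds with $c_0=\varepsilon^3/8$. ∎

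A single infinite schedule gives both weak convergence and the optimal order along a geometric sequence of times.

**Corollary 3.4.** *In the setting of Theorem 3.1, use the balanced parameters (3.2) with $\alpha_k''=0$ and*
$$h_k=2-2^{-i}k\qquad\text{for }2^i\le k<2^{i+1},\ i=0,1,2,\dots$$
*Then $\{x_n\}$ converges weakly to a point of $\mathcal F$, and $R(x_n)\le K\operatorname{dist}(x_1,\mathcal F)\,n^{-1/4}$ whenever $n$ is a power of two.*

**Proof.** Restrictions (1)–(3) hold and $\sum h_k^2=\infty$, so part (i) applies. The points $e_k$ play no role and may be taken equal to $p$. Apply part (iii) with $n=2^{i+1}-1$ and $l=2^i$. ∎

If $T$ is nonexpansive and the equilibrium problems are trivial, we obtain a result for an iteration of the type studied in [14].

**Corollary 3.5.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, and let $T:C\to C$ be nonexpansive, with $\mathcal F=F(T)\cap VI(C,A)\ne\emptyset$. Let $0<\lambda<1/L$ and $h_n\in(0,1]$, and define*
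$$\begin{cases}x_1\in C,\\ y_n=P_C(x_n-\lambda h_nAx_n),\qquad u_n=P_C(x_n-\lambda h_nAy_n),\\ x_{n+1}=u_n+\frac14h_{n+1}(Tu_n-u_n).\end{cases}$$
*If $\sum h_n^2=\infty$, then $\{x_n\}$ converges weakly to a point of $\mathcal F$. Moreover, with $K$ depending only on $\lambda L$:*

(a) *if $h_k=k^{-1/12}$ for all $k$, then $R(x_{n+1})\le K\operatorname{dist}(x_1,\mathcal F)\,n^{-5/24}$ for all $n$;*

(b) *if $h_k=(n+1-k)/n$ for $k\le n$, then $R(x_{n+1})\le K\operatorname{dist}(x_1,\mathcal F)\,n^{-1/4}$.*

**Remark 3.6.** Theorem 3.3 concerns the last iterate of (3.1) with parameters fixed in advance. It does not restrict rules that select the best iterate, or other algorithms such as anchored ones [19]. We do not know whether one schedule can give the order $n^{-1/4}$ at every time $n$. By Theorems 3.1(ii) and 3.3, the best exponent valid at all times lies between $5/24$ and $1/4$.

## References

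[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994) 123–145.

[2] H. Brézis, P.-L. Lions, Produits infinis de résolvantes, Israel J. Math. 29 (1978) 329–345.

[3] F.E. Browder, W.V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl. 20 (1967) 197–228.

[4] Y. Cai, A. Oikonomou, W. Zheng, Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities, arXiv:2204.09228 (2022).

[5] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[6] K. Fan, A minimax inequality and applications, in: O. Shisha (Ed.), Inequalities III, Academic Press, New York, 1972, 103–113.

[7] M. Giaquinta, Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems, Princeton University Press, 1983.

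[8] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar, Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems, arXiv:2002.00057 (2020).

[9] E. Gorbunov, N. Loizou, G. Gidel, Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity, arXiv:2110.04261 (2021).

[10] B. Guo, L. Sun, Extragradient algorithms for variational inequality, fixed point and generalized mixed equilibrium problems, Filomat 29 (2015) 1021–1030.

[11] P. Jain, D. Nagaraj, P. Netrapalli, Making the last iterate of SGD information theoretically optimal, SIAM J. Optim. 31 (2021) 1108–1130.

[12] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976) 747–756.

[13] G. Marino, H.K. Xu, Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces, J. Math. Anal. Appl. 329 (2007) 336–346.

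[14] N. Nadezhkina, W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, J. Optim. Theory Appl. 128 (2006) 191–201.

[15] G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators in Hilbert space, J. Math. Anal. Appl. 72 (1979) 383–390.

[16] X. Qin, S.Y. Cho, S.M. Kang, An extragradient-type method for generalized equilibrium problems involving strictly pseudocontractive mappings, J. Global Optim. 49 (2011) 679–693.

[17] L. Shen, F. Kılınç-Karzan, Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities, arXiv:2604.07662 (2026).

[18] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999) 323–345.

[19] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. 38th International Conference on Machine Learning, 2021.

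[20] M. Zamani, F. Glineur, Exact convergence rate of the last iterate in subgradient methods, arXiv:2307.11134 (2023).
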